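\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Alloc}{\mathcal{P}}
\newcommand{\Dual}{\mathcal{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Uhat}{\widehat{\mathbf{U}}}
\newcommand{\Svec}{\mathbf{S}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\xiobs}{\bm{\xi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\loc}{\mathsf{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
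\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Bayesian Efficiency under Lifetime Adjustment Costs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian learner that pays for every change of action must balance those charges against excess predictive loss. \citet{nguyen2026} proved that a prescribed sublogarithmic excess profile is compatible with finite expected lifetime charge exactly when a deterministic allocation program has finite value. We give a short, self-contained proof of the full theorem under its original assumptions. The converse rests on one inequality. If a policy incurs excess $Q_N$ between observation counts $N$ and $3N$, and makes $s_N$ non-negligible revisions there in expectation, then $(1+s_N)(Q_N+1/N)$ is bounded away from zero. The numbers $1/(1+s_N)$ supply the allocation. The inequality follows from H\"older's inequality on a single randomly placed window, together with a comparison of the posterior mean with one stochastic gradient step. The proof needs no robust estimator, no fourth-moment bound for the Bayes action, and no selection of windows or epochs. A separate example shows that uniform square integrability of the gradient witness cannot be weakened to bounded second moments, which answers a question of Nguyen.
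\end{abstract}

\section{Introduction}\label{sec:intro}
Why can a learner that chooses its revision times adaptively meet no more targets than one that fixes them in advance? The reason is that excess loss is at least inversely proportional to the number of revisions, however they are timed.

Take coin tosses with a uniformly distributed bias, predicted under squared loss. The Bayes action $B_n$ is the posterior mean, and $\E(B_{n+h}-B_n)^2=h/[6(n+2)(n+h+2)]$. Near count $N$ it therefore moves about $\sqrt h/N$ in $h\le N$ steps. Holding an action for those steps adds loss of order $h^2/N^2$, so $s\ll N$ equally spaced revisions in $[N,2N)$ leave excess of order $1/s$.

\citet{nguyen2026} turned this reciprocal relation into an exact criterion for general Bayesian decision problems, arbitrary monotone charges and arbitrary sublogarithmic excess profiles. It is restated as Theorem~\ref{thm:main}. The hard direction is the converse, which must handle adaptive policies, heavy-tailed gradients and Bayes actions on the boundary of the action set.

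Our proof shortens it in three places. First, a one-step recursion bounds the posterior variance on any observed event in proportion to the probability of that event. This gives both the $1/n$ risk bound and the control of the boundary. Second, we measure the motion of the Bayes action in $L^{4/3}$ on one random window. Third, we choose the window length from the policy's revision count, which gives an inequality valid at every $N$. The table lists the parts of the original argument that these steps replace.

\begin{center}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
This paper & Replaced parts of \citet{nguyen2026}\\
\midrule
Lemma~\ref{lem:variance} & Projected stochastic approximation on five blocks, median aggregation, tail integration, posterior copies and the fourth moment of the Bayes action (Appendices A.2--A.3).\\[2pt]
Proposition~\ref{prop:motion} & The uniform-integrability modulus for witness sums and the selection of windows with positive-probability motion (Appendix B.2, Section 5.1).\\[2pt]
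Proposition~\ref{prop:tradeoff} & The selection of low-error endpoints, the window-to-charge inequality and the division into good and bad epochs (Appendix C, Section 5.2).\\
\bottomrule
\end{tabularx}
\end{center}

Section~\ref{sec:model} states the model and the theorem, and Section~\ref{sec:proof} contains the entire proof. Appendix~\ref{app:ui}, which the proof does not use, shows that the hypothesis behind its one truncation step cannot be dropped.

\subsection{Related work}
\paragraph{The original characterization.}
The model and Theorem~\ref{thm:main} are due to \citet{nguyen2026}, whose proof is the only earlier one we know. We keep several of its ideas and prove each where it is used. They are the risk-energy bound \eqref{eq:energy}, the boundary event with its gradient bound in Lemma~\ref{lem:local}, the covariance identity for a frozen witness sum, and truncation of that sum. The use of summation by parts, the separation of small and large checkpoint jumps, and the weak-duality and compactness steps also come from that paper.

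\paragraph{Tracking, moments and allocation.}
Tradeoffs between tracking error and intervention cost are studied in continuous time by \citet{fukasawa2014} and \citet{cai2017}. \citet{nutz2026} bound tracking costs through a time-translation modulus of the target, and our random-window displacement is a quantity of that kind. The recursion in Lemma~\ref{lem:variance} is the classical one for strongly convex stochastic approximation \citep{nemirovski2009}, applied here to the posterior mean. Obtaining a lower bound on a low moment from a fourth moment and H\"older's inequality is also classical \citep{littlewood1930,berger1997}. The allocation is a separable program with ascending constraints \citep{padakandla2009}, and our dual weights come from its usual first-order conditions.

\section{Model and main characterization}\label{sec:model}
\paragraph{Notation.}
We follow the notation of \citet{nguyen2026}. The Euclidean norm is $\norm\cdot$, and $\norm\X_p=(\E\norm\X^p)^{1/p}$ for a random vector or scalar. Relative interior and relative boundary are $\ri$ and $\rbd$. Intervals of observation counts contain only integers, and $\N=\{1,2,\ldots\}$.

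\subsection{Decisions, excess and charges}
A state $\theta$ is drawn from a prior $\pi$. Given $\theta$, the observations $Z_1,Z_2,\ldots$ are iid with law $P_\theta$, where $P$ is a measurable kernel between standard Borel spaces. Let $\G_n=\sigma(Z_1,\ldots,Z_n)$, and let $\Pi_n$ be the posterior given $\G_n$. Actions lie in a compact convex set $K$ of diameter at most one, whose affine hull is identified with $\R^d$, $d\ge1$. A loss $f_z(\w)$ has population and predictive risks
\[
 R_\theta(\w)=\int f_z(\w)P_\theta(\dd z),\qquad r_n(\w)=\int R_u(\w)\Pi_n(\dd u).
\]
Their minimizers over $K$ are the latent optimum $\bb_\theta$ and the Bayes action $\B_n$. Put
\[
 \bar\bb_n=\E[\bb_\theta\mid\G_n],\qquad
 q_n=\E\norm{\bar\bb_n-\bb_\theta}^2,\qquad
 g_n=\E[R_\theta(\B_n)-R_\theta(\bb_\theta)].
\]

An \emph{admissible policy} is an infinite sequence $A=(\A_n)_{n\ge0}$ of $K$-valued actions, with $\A_n$ measurable for $\G_n\vee\sigma(\Xi)$. The private seed $\Xi$ is independent of the state and the observations. A \emph{checkpoint policy} has $\A_n=\B_{t_k}$ on $[t_k,t_{k+1})$, for one deterministic infinite sequence $0=t_0<t_1<\cdots$. Neither kind of policy depends on a horizon.

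The class $\CC$ of charges contains the nondecreasing $c:[0,1]\to[0,\infty)$ with $c(0)=0$. The class $\HH$ of profiles contains the nondecreasing $G:\N\to[1,\infty)$ with $G(J)=o(J)$. The excess and lifetime charge of a policy are
\[
 \EE_T(A)=\sum_{n=0}^{T-1}\E[r_n(\A_n)-r_n(\B_n)],\qquad
 V_{c,\infty}(A)=\sum_{n\ge1}c(\norm{\A_n-\A_{n-1}}).
\]
The policy \emph{attains} $(c,G)$ if, for some finite $C_A$,
\begin{equation}\label{eq:attain}
 \EE_{2^J}(A)\le C_AG(J)\quad(J\ge1),\qquad \E V_{c,\infty}(A)<\infty.
\end{equation}

\subsection{Statistical assumptions}
The three assumptions are those of the original theorem. In them, $\theta$ ranges over a fixed measurable set $\Theta_0$ of prior probability one.

\begin{assumption}[Curvature]\label{ass:curvature}
The loss is jointly measurable, and $|f_z(\w)|\le H_0(z)$ on $K$ for a measurable $H_0$ with $\E H_0(Z_1)<\infty$. Each $R_\theta$ extends to a $C^1$ function near $K$. There are constants $\mu>0$ and $L<\infty$ such that each $R_\theta$ is $\mu$-strongly convex on $K$, with $L$-Lipschitz gradient.
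\end{assumption}

Write $\kappa=\mu/2$ and $\nabla r_n(\w)=\int\nabla R_u(\w)\Pi_n(\dd u)$.

\begin{assumption}[Gradient witness and boundary]\label{ass:witness}
There is a jointly measurable field $\xiobs_z(\w)\in\R^d$, not depending on $\theta$, such that for all $\theta$ and all $\w\in K$,
\[
 \int\xiobs_z(\w)P_\theta(\dd z)=\nabla R_\theta(\w),\qquad
 \int\norm{\xiobs_z(\w)}^2P_\theta(\dd z)\le M_2<\infty.
\]
It is uniformly square integrable:
\begin{equation}\label{eq:ui}
 \tau(\lambda):=\sup_{\theta,\w}\int\norm{\xiobs_z(\w)}^2
 \ind_{\{\norm{\xiobs_z(\w)}>\lambda\}}P_\theta(\dd z)\longrightarrow0
 \qquad(\lambda\to\infty).\tag{UI2}
\end{equation}
At least one of the following holds almost surely:
\[
 \textup{(I)}\ \ \bb_\theta\in\ri K;\qquad\qquad
 \textup{(S)}\ \ \nabla R_\theta(\bb_\theta)=0\ \text{ and }\ \nabla r_n(\B_n)=0\text{ for all }n\ge0.
\]
\end{assumption}

\begin{assumption}[Action information]\label{ass:information}
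For some $v>0$, we have $q_n\ge v/n$ for all sufficiently large $n$.
\end{assumption}

\subsection{Allocation and characterization}
Let $d_i=c(2^{-i})$, a nonincreasing sequence. An \emph{allocation} is a finite or infinite sequence of numbers $a_i\ge0$, $i\ge1$, whose prefixes all satisfy $\sum_{i\le p}a_i\le G(p)$. Its \emph{cost} is $\sum_id_i/a_i$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Let $\Alloc_m(c,G)$ and $\Alloc(c,G)$ be the infima of the cost over allocations of length $m$ and of infinite length. The dual value is
\begin{equation}\label{eq:dual}
 \Dual(c,G)=\sup_{m\ge1}\ \sup_{\substack{\omega_1\ge\cdots\ge\omega_m\ge\omega_{m+1}=0\\ \omega_1>0}}
 \frac{\bigl(\sum_{i\le m}\sqrt{d_i\omega_i}\bigr)^2}{\sum_{p\le m}(\omega_p-\omega_{p+1})G(p)}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{nguyen2026}}]\label{thm:main}
Let Assumptions~\ref{ass:curvature}--\ref{ass:information} hold. For every $(c,G)\in\CC\times\HH$, these four statements are equivalent:
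\begin{enumerate}
\item[(i)] Some admissible policy attains $(c,G)$.
\item[(ii)] $\Alloc(c,G)<\infty$.
\item[(iii)] $\Dual(c,G)<\infty$.
\item[(iv)] Some checkpoint policy attains $(c,G)$ and has $\E[V_{c,\infty}(A)^q]<\infty$ for all $q>0$.
\end{enumerate}
In addition, $\Alloc(c,G)=\sup_m\Alloc_m(c,G)=\Dual(c,G)$ in $[0,\infty]$. If this value is finite, an infinite allocation achieves it.
\end{theorem}

\paragraph{Proof route.}
Sections~\ref{sec:foundations}--\ref{sec:motion} show that $\B_n$ moves at the same rate as in the coin example. Section~\ref{sec:necessity} deduces (i)$\Rightarrow$(ii), and Section~\ref{sec:sufficiency} proves (ii)$\Rightarrow$(iv). Checkpoint policies are admissible, so (iv)$\Rightarrow$(i). Section~\ref{sec:duality} proves the last two assertions of the theorem, which include (ii)$\Leftrightarrow$(iii).

\section{Proof of the characterization}\label{sec:proof}
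Assumptions~\ref{ass:curvature}--\ref{ass:information} are in force throughout this section.

\subsection{Convexity and conditioning}\label{sec:foundations}
\begin{lemma}[Standard facts]\label{lem:facts}
The minimizers $\bb_\theta$ and $\B_n$ exist and are unique and measurable. Parts \textup{(a)} and \textup{(b)} hold almost surely, simultaneously for all $n$ and $\w\in K$.
\begin{enumerate}
\item[(a)] $\ip{\nabla R_\theta(\w)}{\w-\bb_\theta}\ge\mu\norm{\w-\bb_\theta}^2$ and
$\kappa\norm{\w-\bb_\theta}^2\le R_\theta(\w)-R_\theta(\bb_\theta)\le\frac L2\norm{\w-\bb_\theta}^2$.
\item[(b)] $r_n(\w)-r_n(\B_n)\ge\kappa\norm{\w-\B_n}^2$. The field $\nabla r_n$ is $L$-Lipschitz, has norm at most $\sqrt{M_2}$, and vanishes at $\B_n$ if $\B_n\in\ri K$.
\item[(c)] Let $\W\in K$ be $\G_n$-measurable. Then $\E[R_\theta(\W)\mid\G_n]=r_n(\W)$ and $\E[\nabla R_\theta(\W)\mid\G_n]=\nabla r_n(\W)$. Given $(\theta,\G_n)$, the vectors $\xiobs_{Z_t}(\W)$, $t>n$, are iid with mean $\nabla R_\theta(\W)$ and obey the bounds $M_2$ and $\tau$.
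\end{enumerate}
\end{lemma}
\begin{proof}
For $\Phi=R_\theta$, the gradient is $L$-Lipschitz and bounded by $\sqrt{M_2}$, and
\[
 \kappa\norm{\w-\uvec}^2\le\Phi(\w)-\Phi(\uvec)-\ip{\nabla\Phi(\uvec)}{\w-\uvec}\le\tfrac L2\norm{\w-\uvec}^2
 \qquad(\uvec,\w\in K).
\]
Outside a $\G_n$-measurable null set, $\Pi_n(\Theta_0)=1$ and $\int H_0\,\dd P_u$ is $\Pi_n$-integrable. Averaging then gives the same properties for $\Phi=r_n$. In both cases $\Phi$ is continuous, so it has a minimizer $\uvec$. The upper bound, applied along segments from $\uvec$, gives $\ip{\nabla\Phi(\uvec)}{\w-\uvec}\ge0$ on $K$. Hence $\nabla\Phi(\uvec)=0$ if $\uvec\in\ri K$, and the lower bound gives quadratic growth and uniqueness. Fix a dense sequence in $K$. The earliest best point among its first $k$ terms is measurable and converges to $\uvec$, so $\uvec$ is measurable.

This proves (b). Either boundary alternative gives $\nabla R_\theta(\bb_\theta)=0$, and (a) follows by applying the display to $\w$ and $\bb_\theta$ in both orders. For (c), use disintegration \citep[Theorem~6.4]{kallenberg2002}: if $Y$ is $\mathcal F$-measurable and $X$ has regular conditional law $\Pi$ given $\mathcal F$, then $\E[\varphi(X,Y)\mid\mathcal F]=\int\varphi(x,Y)\Pi(\dd x)$ for measurable $\varphi$ with $\varphi(X,Y)$ integrable. Take $X=\theta$ for the two identities and $X=(Z_t)_{t>n}$ for the last claim.
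\end{proof}

For $n\le m$, parts (c) and (b) give the risk-energy bound
\begin{equation}\label{eq:energy}
 g_n-g_m=\E[r_m(\B_n)-r_m(\B_m)]\ge\kappa\E\norm{\B_m-\B_n}^2.
\end{equation}

\subsection{One gradient step controls risk and boundary}\label{sec:variance}
The posterior mean is optimal on every observed event. That is, if $E\in\G_m$ and $\W\in\R^d$ is $\G_m$-measurable and square integrable, then
\begin{equation}\label{eq:optimal}
 \E[\ind_E\norm{\bar\bb_m-\bb_\theta}^2]\le\E[\ind_E\norm{\W-\bb_\theta}^2].
\end{equation}

\begin{lemma}[Posterior variance on an event]\label{lem:variance}
For $n\ge0$, $k\ge1$ and $E\in\G_n$,
\[
 \E[\ind_E\norm{\bar\bb_{n+k}-\bb_\theta}^2]\le\frac{M_2\,\Pp(E)}{\mu^2k}.
\]
In particular, $g_k\le C_0/k$ with $C_0=LM_2/(2\mu^2)$.
\end{lemma}
\begin{proof}
Denote the left side by $u_k$ for $k\ge0$, and put $t=n+k$. Convexity gives $\bar\bb_t\in K$. Apply \eqref{eq:optimal} at count $t+1$ with $\W=\bar\bb_t-\eta\,\xiobs_{Z_{t+1}}(\bar\bb_t)$, where $\eta>0$. Expanding the square and using Lemma~\ref{lem:facts}(c) and (a), we get
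\[
 u_{k+1}\le(1-2\mu\eta)u_k+\eta^2M_2\Pp(E).
\]
For $\eta=1/[\mu(k+1)]$ this implies $(k+1)^2u_{k+1}\le k^2u_k+M_2\Pp(E)/\mu^2$. Summing from $k=0$ proves the first bound. Since $r_k(\B_k)\le r_k(\bar\bb_k)$, we also have $g_k\le\E[R_\theta(\bar\bb_k)-R_\theta(\bb_\theta)]\le Lq_k/2$. The first bound with $n=0$ and the sure event gives the second.
\end{proof}

Thus a rare event observed at count $n$ carries little of the variance at count $2n$. This lets us discard the event that $\B_n$ is near the boundary.

\begin{lemma}[Localization]\label{lem:local}
There are events $\loc_n\in\G_n$ and a constant $\Lambda>0$ such that, for all large $n$ and all $m\ge n$,
\[
 \ind_{\loc_n}\norm{\nabla r_m(\B_n)}\le\Lambda\norm{\B_m-\B_n},\qquad
 \E[\ind_{\loc_n}\norm{\nabla R_\theta(\B_n)}^2]\ge\frac{\mu^2v}{4n}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\mu^2v/(4M_2)$. Under (S), take the sure event and $\Lambda=L$. Under (I), choose $\rho>0$ with $\Pp\{\dist(\bb_\theta,\rbd K)<2\rho\}<\delta$, and take
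\[
 \loc_n=\{\dist(\B_n,\rbd K)\ge\rho\},\qquad \Lambda=\max\{L,\sqrt{M_2}/\rho\}.
\]
If $\nabla r_m(\B_m)=0$, the first claim is the Lipschitz bound. Otherwise we are in case (I) with $\B_m\in\rbd K$. Then $\norm{\B_m-\B_n}\ge\rho$ on $\loc_n$, and the claim follows from $\norm{\nabla r_m}\le\sqrt{M_2}$.

Since $\kappa\E\norm{\B_n-\bb_\theta}^2\le g_n\to0$, we have $\Pp(\loc_n^c)\le\delta$ for large $n$. Use \eqref{eq:optimal} on $\loc_n$, and Lemma~\ref{lem:variance} with $k=n$ on its complement:
\[
 \frac v{2n}\le q_{2n}\le\E[\ind_{\loc_n}\norm{\B_n-\bb_\theta}^2]+\frac v{4n}.
\]
Finally, $\norm{\nabla R_\theta(\B_n)}\ge\mu\norm{\B_n-\bb_\theta}$ by Lemma~\ref{lem:facts}(a).
\end{proof}

\subsection{Information forces motion on a random window}\label{sec:motion}
For integers $1\le h\le N$, let $\nu$ be uniform on $[N,2N)$ and independent of the state, the observations and the seed. Put
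\[
 \Delta=\norm{\B_{\nu+h}-\B_\nu}.
\]
Expectations and $L^p$ norms now include the average over $\nu$. We bound $\Delta$ from below in a norm weaker than $L^2$, so that the motion cannot be confined to a rare event.

\begin{proposition}[Random-window motion]\label{prop:motion}
There are constants $\gamma,\Gamma,N_*>0$ and $\varepsilon_0\in(0,1]$ such that, for $N\ge N_*$ and $1\le h\le\varepsilon_0N$,
\[
 \gamma\frac{\sqrt h}N\le\norm\Delta_{4/3}\le\norm\Delta_2\le\Gamma\frac{\sqrt h}N.
\]
\end{proposition}
\begin{proof}
\emph{Upper bound.} By \eqref{eq:energy} and Lemma~\ref{lem:variance},
\[
 \kappa\E\Delta^2\le\frac1N\sum_{n=N}^{2N-1}(g_n-g_{n+h})
 =\frac1N\sum_{t=0}^{h-1}(g_{N+t}-g_{2N+t})\le\frac{C_0h}{N^2}.
\]
So we may take $\Gamma=\sqrt{C_0/\kappa}$.

\emph{Covariance.} Let $N_*$ be the threshold in Lemma~\ref{lem:local}, and set
\[
 \U=\ind_{\loc_\nu}\nabla R_\theta(\B_\nu),\quad
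 \Uhat=\ind_{\loc_\nu}\nabla r_{\nu+h}(\B_\nu),\quad
 \X_t=\ind_{\loc_\nu}\xiobs_{Z_{\nu+t}}(\B_\nu),\quad
 \Svec=\sum_{t=1}^h\X_t.
\]
Fix $\nu=n$ and apply Lemma~\ref{lem:facts}(c). Given $(\theta,\G_n)$, the $\X_t$ are iid with mean $\U$. Moreover, $\Uhat=\E[\U\mid\G_{n+h}]$ and $\Svec$ is $\G_{n+h}$-measurable. Averaging over $n$ and using Lemma~\ref{lem:local}, we obtain
\begin{equation}\label{eq:covariance}
 \E\ip\Uhat\Svec=\E\ip\U\Svec=h\norm\U_2^2\ge\frac{\mu^2v}8\frac hN,
 \qquad \E\ip\Uhat\U=\norm\Uhat_2^2,
 \qquad \norm\Uhat\le\Lambda\Delta.
\end{equation}

\emph{Truncation.} Write $\Svec=h\U+\Svec'+\Svec''$, where $\Svec'$ and $\Svec''$ are the sums of $\X_t\ind_{\{\norm{\X_t}\le\lambda\}}$ and $\X_t\ind_{\{\norm{\X_t}>\lambda\}}$, with each summand centered at its conditional mean. Conditional independence gives $\norm{\Svec''}_2^2\le h\tau(\lambda)$. In the expansion of $\E\ip{\Svec'}{\Svec'}^2$, a term vanishes if some index occurs exactly once. At most $3h^2$ terms remain, each at most $(2\lambda)^4$, so $\norm{\Svec'}_4\le3\lambda\sqrt h$. Now \eqref{eq:covariance}, H\"older's inequality and the upper bound give
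\begin{align*}
 \frac{\mu^2v}8\frac hN
 &\le h\norm\Uhat_2^2+\norm\Uhat_2\norm{\Svec''}_2+\norm\Uhat_{4/3}\norm{\Svec'}_4\\
 &\le\Bigl\{\Lambda^2\Gamma^2\varepsilon_0+\Lambda\Gamma\sqrt{\tau(\lambda)}\Bigr\}\frac hN
   +3\lambda\Lambda\sqrt h\,\norm\Delta_{4/3}.
\end{align*}
By \eqref{eq:ui}, we can fix $\lambda$ large and $\varepsilon_0$ small so that the term in braces is at most $\mu^2v/16$. The lower bound follows with $\gamma=\mu^2v/(48\lambda\Lambda)$.
\end{proof}

\subsection{Necessity: revision counts give the allocation}\label{sec:necessity}
For an admissible policy and $N\ge1$, define
\[
 Q_N=\EE_{3N}(A)-\EE_N(A),\qquad
 s_N=\sum_{N\le n<3N}\Pp\{\norm{\A_n-\A_{n-1}}\ge N^{-2}\}.
\]
These are the excess on $[N,3N)$ and the expected number of revisions there of size at least $N^{-2}$.

\begin{proposition}[Excess--revision tradeoff]\label{prop:tradeoff}
There is a constant $C_1\ge1$ such that, for every admissible policy and every $N\ge1$,
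\[
 \frac1{1+s_N}\le C_1\Bigl(Q_N+\frac1N\Bigr).
\]
\end{proposition}
\begin{proof}
Enlarging $C_1$ covers any finite set of $N$, so assume $N\ge\max\{N_*,9/\gamma^2\}$. Fix $\varepsilon\in(0,\varepsilon_0]$ with $\Gamma\varepsilon^{1/4}\le\gamma/3$, and take the window length
\[
 h=\lfloor\varepsilon N/(1+s_N)\rfloor.
\]
Suppose first that $h\ge1$. Let $E$ be the event that $\norm{\A_n-\A_{n-1}}\ge N^{-2}$ for some $n\in(\nu,\nu+h]$. This window lies in $[N,3N)$ and contains any given count with probability at most $h/N$. Hence $\Pp(E)\le hs_N/N\le\varepsilon$. Outside $E$ the policy moves at most $hN^{-2}$ across the window, so
\[
 \Delta\le\Delta\ind_E+\norm{\A_\nu-\B_\nu}+\norm{\A_{\nu+h}-\B_{\nu+h}}+hN^{-2}.
\]
Take $L^{4/3}$ norms. H\"older's inequality gives $\norm{\Delta\ind_E}_{4/3}\le\norm\Delta_2\Pp(E)^{1/4}\le\gamma\sqrt h/(3N)$. The last term is also at most $\gamma\sqrt h/(3N)$, because $\sqrt h/N\le N^{-1/2}\le\gamma/3$. By Lemma~\ref{lem:facts}(b), each tracking error has second moment at most $Q_N/(\kappa N)$. Proposition~\ref{prop:motion} therefore yields
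\[
 \frac\gamma3\frac{\sqrt h}N\le2\sqrt{\frac{Q_N}{\kappa N}},
 \qquad\text{that is,}\qquad
 \frac hN\le\frac{36\,Q_N}{\kappa\gamma^2}.
\]
The last bound also holds when $h=0$. Since $\varepsilon/(1+s_N)\le(h+1)/N$, the proposition follows.
\end{proof}

Both directions of the theorem need one fact about sequences. It uses summation by parts:
\begin{equation}\label{eq:abel}
 \sum_{i\le m}\omega_ix_i=\sum_{p\le m}(\omega_p-\omega_{p+1})\sum_{i\le p}x_i
 \qquad(\omega_{m+1}=0).
\end{equation}

\begin{lemma}[Summable charges]\label{lem:summable}
Let $a_i>0$ and $\sum_{i\le m}a_i=o(m)$. If the sums $\sum_{i\le m}d_i(a_i^{-1}-1)$ are bounded above, then $\sum_id_i(a_i^{-1}+1)<\infty$.
\end{lemma}
\begin{proof}
It suffices to show $\sum_id_i<\infty$. The sums $\sum_{i\le p}(a_i-\frac12)$ have a finite upper bound $D$, so \eqref{eq:abel} gives $\sum_{i\le m}d_i(a_i-\frac12)\le Dd_1$. Now multiply the inequality $\frac12\le(a_i-\frac12)+(a_i^{-1}-1)$ by $d_i$ and sum.
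\end{proof}

\begin{proof}[Proof of \textup{(i)}$\Rightarrow$\textup{(ii)}]
Let $A$ satisfy \eqref{eq:attain}. For $i\ge1$, put
\[
 N_i=2^{\lfloor i/2\rfloor},\qquad a_i=\frac1{1+s_{N_i}}.
\]
Every count lies in at most four of the intervals $[N_i,3N_i)$. Also $\sum_iN_i^{-1}=3$, and $3N_m\le2^m$ for $m\ge3$. For such $m$, Proposition~\ref{prop:tradeoff} gives
\[
 \sum_{i\le m}a_i\le C_1\{4\EE_{2^m}(A)+3\}\le C_2G(m),\qquad C_2=C_1(4C_A+3).
\]
The same bound holds for $m\le2$, since $a_i\le1$. A revision of size at least $N_i^{-2}\ge2^{-i}$ is charged at least $d_i$, so
\[
 \sum_id_i(a_i^{-1}-1)=\sum_id_is_{N_i}\le4\,\E V_{c,\infty}(A)<\infty.
\]
By Lemma~\ref{lem:summable}, $\sum_id_i/a_i<\infty$. Thus $(a_i/C_2)$ is an allocation of finite cost.
\end{proof}

\subsection{Sufficiency: the allocation gives block lengths}\label{sec:sufficiency}
\begin{proof}[Proof of \textup{(ii)}$\Rightarrow$\textup{(iv)}]
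Take an infinite allocation of finite cost and add $i^{-2}$ to its $i$th term. The new sequence satisfies
\[
 a_i\ge i^{-2},\qquad \sum_{i\le J}a_i\le3G(J),\qquad \sum_id_i(a_i^{-1}+1)<\infty,
\]
where the last bound uses Lemma~\ref{lem:summable}.

\emph{Schedule.} For $i\ge1$, cut the epoch $[16^{i-1},16^i)$ into consecutive blocks of length $\lceil16^ia_i\rceil$, allowing a shorter last block. There are at most $a_i^{-1}+1\le2i^2$ blocks. The checkpoints are $0$ and the left endpoints of all blocks. Over the blocks $[n,m)$ of epoch $i$, telescoping gives
\begin{equation}\label{eq:telescope}
 \sum_{[n,m)}(g_n-g_m)\le g_{16^{i-1}}\le16C_0\cdot16^{-i}.
\end{equation}

\emph{Excess.} By \eqref{eq:energy}, the sequence $(g_t)$ is nonincreasing, and the block $[n,m)$ has excess
\[
 \sum_{n<t<m}(g_n-g_t)\le(m-n-1)(g_n-g_m)\le16^ia_i(g_n-g_m).
\]
Epoch $i$ therefore contributes at most $16C_0a_i$, and $\EE_{2^J}(A)\le\EE_{16^J}(A)\le48C_0G(J)$.

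\emph{Lifetime charge.} The policy moves from $\B_0$ to $\B_1$, and then from $\B_n$ to $\B_m$ at the end of each block $[n,m)$. Let $Y_i$ count the blocks of epoch $i$ with $\norm{\B_m-\B_n}>2^{-i}$. Then
\[
 V_{c,\infty}(A)\le c(1)+\sum_id_i(a_i^{-1}+1)+c(1)\sum_iY_i.
\]
Markov's inequality, \eqref{eq:energy} and \eqref{eq:telescope} give $\Pp(Y_i>0)\le\E Y_i\le(16C_0/\kappa)4^{-i}$. Hence $\norm{Y_i}_q\le2i^2\,\Pp(Y_i>0)^{1/q}$ is summable in $i$ for each $q\ge1$. By Minkowski's inequality, $V_{c,\infty}(A)$ has finite moments of all orders $q\ge1$, and therefore of all positive orders.
\end{proof}

\subsection{Duality: a minimizer gives the weights}\label{sec:duality}
\begin{proof}[Proof of the remaining assertions]
We omit the arguments $(c,G)$. Each map $a_i\mapsto d_i/a_i$ is lower semicontinuous on $[0,\infty)$. The allocations of length $m$ form a compact set containing $(1/m,\ldots,1/m)$. Hence $\Alloc_m$ is finite and is achieved by some $(a_1,\ldots,a_m)$.

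\emph{The bound $\Dual\le\sup_m\Alloc_m$.} For weights as in \eqref{eq:dual}, Cauchy--Schwarz and \eqref{eq:abel} give
\[
 \Bigl(\sum_{i\le m}\sqrt{d_i\omega_i}\Bigr)^2
 \le\Alloc_m\sum_{i\le m}\omega_ia_i
 \le\Alloc_m\sum_{p\le m}(\omega_p-\omega_{p+1})G(p).
\]

\emph{The bound $\Alloc_m\le\Dual$.} If $d_m=0$, then $\Alloc_m=\Alloc_{m-1}$, where $\Alloc_0=0$. So we may assume $d_m>0$, and then $d_i,a_i>0$ for all $i\le m$. Put $\omega_i=d_i/a_i^2$ and $\omega_{m+1}=0$. For $p\le m$, add $x$ to $a_p$ and, if $p<m$, subtract $x$ from $a_{p+1}$. Only the $p$th prefix sum changes, and the cost has derivative $\omega_{p+1}-\omega_p$ at $x=0$. Small negative $x$ is always feasible, so $\omega_p\ge\omega_{p+1}$. If the $p$th constraint is slack, small positive $x$ is feasible too, so $\omega_p=\omega_{p+1}$. By \eqref{eq:abel},
\[
 \sum_{p\le m}(\omega_p-\omega_{p+1})G(p)=\sum_{i\le m}\omega_ia_i=\Alloc_m=\sum_{i\le m}\sqrt{d_i\omega_i}.
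\]
These weights make the quotient in \eqref{eq:dual} equal to $\Alloc_m$. Thus $\sup_m\Alloc_m=\Dual$.

\emph{The infinite program.} Truncating allocations gives $\Alloc\ge\sup_m\Alloc_m=\Dual$, which settles the case $\Dual=\infty$. Otherwise, consider for each $m$ the infinite allocations with $\sum_{i\le m}d_i/a_i\le\Dual$. They form a decreasing sequence of closed subsets of the compact space $\prod_i[0,G(i)]$. Each subset contains a length-$m$ minimizer padded with zeros, so they have a common point. Its cost is at most $\Dual$. Hence $\Alloc=\Dual$ and the infimum is achieved. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and limitations}\label{sec:discussion}
The proof isolates the role of each special hypothesis. Action information is used only in Lemma~\ref{lem:local}, and sublinearity of $G$ only through Lemma~\ref{lem:summable}. Condition \eqref{eq:ui} serves only to fix the level $\lambda$ in Proposition~\ref{prop:motion}. \citet[Section~6]{nguyen2026} asks whether the second-moment bound alone would suffice, and Appendix~\ref{app:ui} shows that it would not.

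Proposition~\ref{prop:motion} concerns an average over short windows of equal length. The motion estimate of \citet[Section~5.1]{nguyen2026} treats prescribed families of disjoint windows, a generality that Theorem~\ref{thm:main} does not need. We have not revisited that paper's explicit thresholds, revision orders or logistic examples.

\appendix
\section{Why bounded second moments do not suffice}\label{app:ui}
Without \eqref{eq:ui}, all the information can arrive in rare jumps, which an adaptive policy follows cheaply. \citet{rosenbaum2014} find a related advantage of adaptive timing in hedging with jumps.

\begin{proposition}\label{prop:counterexample}
There is a scalar model with bounded loss that satisfies all of Assumptions~\ref{ass:curvature}--\ref{ass:information} except \eqref{eq:ui}, and in which an admissible policy attains a pair $(c,G)\in\CC\times\HH$ with $\Dual(c,G)=\infty$.
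\end{proposition}
\begin{proof}
\emph{Population gradient.} Let $K=[-\frac12,\frac12]$, and let $\theta=(\theta_j)_{j\ge1}$ consist of independent fair signs. For $k\ge0$, put
\[
 \beta_k=\sum_{j=1}^k\theta_j4^{-j},\qquad \rho_k=4^{-k}/2,\qquad I_k=[\beta_k-\rho_k,\beta_k+\rho_k].
\]
The intervals decrease from $I_0=K$ to a point $\beta_\infty\in[-\frac13,\frac13]$. The two components of $I_{k-1}\setminus I_k$ have lengths $\rho_k$ and $5\rho_k$. Define $\psi_\theta$ on $K$ by $\psi_\theta(\beta_k\pm\rho_k)=\pm\rho_k$, $\psi_\theta(\beta_\infty)=0$ and linear interpolation on these components. It rises by $3\rho_k$ on each of them, so it is continuous with slopes $3$ and $3/5$.

\emph{Observations and loss.} An observation is the string $Z=(\theta_1,\ldots,\theta_\ell)$, where $\ell$ is drawn independently with $\Pp(\ell=k)=p_k=15\cdot16^{-k}$ for $k\ge1$. Set
\[
 \xi_Z(w)=p_\ell^{-1}\psi_\theta(w)\ind_{\{w\in I_{\ell-1}\setminus I_\ell\}},\qquad
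 f_Z(w)=\int_0^w\xi_Z(x)\,\dd x.
\]
Both depend on $\theta$ only through $Z$. Given $\theta$, the witness has mean $\psi_\theta(w)$. Since $|\psi_\theta|\le\rho_{k-1}$ on $I_{k-1}$ and $\rho_{k-1}^2/p_k=4/15$, its second moment is at most $4/15$, and $|f_Z|\le8/15$. By Fubini's theorem, $R_\theta'=\psi_\theta$. Thus Assumption~\ref{ass:curvature} holds with $\mu=3/5$ and $L=3$, and $b_\theta=\beta_\infty$ satisfies (I).

\emph{Action information.} Let $k_n$ be the greatest length among the first $n$ observations, with $k_0=0$. Under the posterior, the first $k_n$ signs are known and the rest are independent and fair. Reversing all the unknown signs reflects the graph of $\psi_\theta$ on $I_{k_n}$ through the point $(\beta_{k_n},0)$. Hence $r_n'(\beta_{k_n})=0$, so $B_n=\bar b_n=\beta_{k_n}$ and $q_n=\E[16^{-k_n}]/15$. For $n\ge1$, choose $k$ with $2n\le16^k<32n$. Then $\Pp(k_n>k)\le n16^{-k}\le\frac12$, which gives $q_n\ge1/(960n)$.

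\emph{The pair.} The policy $A_n=B_n$ has zero excess. It leaves each $\beta_k$ at most once, by a distance at most $4^{-k}/3\le2^{-(k+1)}$. Its lifetime charge is therefore at most $\sum_id_i$. Take $G\equiv1$, $c(0)=0$ and $c(x)=[\log(e/x)]^{-2}$ for $x>0$. Then $d_i=(1+i\log2)^{-2}$ is summable, so the policy attains $(c,G)$. Constant weights in \eqref{eq:dual}, however, give $\Dual(c,G)\ge(\sum_{i\le m}\sqrt{d_i})^2\to\infty$.
\end{proof}

\end{document}
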